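# Lower Bounds for Mixed-Integer Linear Models in Semidefinite Verification of Quadratic Lyapunov Invariants

Claude

*Autonomous unpublished manuscript*

**Abstract**—The paper studies how far a change of model can improve the linear matrix inequalities with which Roozbehani, Megretski and Feron certify quadratic Lyapunov invariants of programs. Lower bounds are proved on the number of binary variables in a mixed-integer linear model. They allow any number of continuous variables and linear constraints, and any $\mathcal S$-Procedure whose multiplier terms are quadratic and concave in the continuous variables. If a program has two different linear branches on full-dimensional cones at an equilibrium, then no model certifies a positive definite quadratic form. For a fixed, strictly decreasing form, certifying the level set of radius $r$ takes $\Omega(\log(1/r)/\log\log(1/r))$ binary variables. This order is attained for piecewise linear programs when Lovász–Schrijver multipliers are added. The loop $x\leftarrow\pm\rho x$ in $n$ variables has an exact model with one binary variable. Yet the original overflow test needs $\Theta(n\log(1/\varepsilon))$ of them when $0<\varepsilon=1-\rho^2\le\min(2^{-10},1/n)$, and it fails on every model when $\rho=1$. Related bounds are obtained for termination and for table lookup.

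**Index Terms**—Software Verification, Lyapunov Invariants, Mixed-Integer Models, Semidefinite Relaxation.

## I. Introduction

Control software is full of conditional statements, and a verification method must represent them in some form. The framework of Roozbehani, Megretski and Feron [15] offers two choices. A graph model has one edge per branch, and the Lyapunov inequality is checked on each edge. A Mixed-Integer Linear Model (MILM) encodes all branches with binary variables, and the inequality is checked by a single Linear Matrix Inequality (LMI).

The second choice is more compact, but it was found to be more conservative, and the loss was attributed to the relaxation [15, Sec. V-A]. The relaxation, however, depends on the model. A program has infinitely many MILMs, and redundant variables and constraints can strengthen the LMI. We ask what the *best* MILM can prove, and how many binary variables it needs.

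### A. Overview of Existing Results

*1) System Theoretic Results:* MILMs are close to the mixed logical dynamical systems of [5]. Lyapunov inequalities for such systems can be checked exactly by mixed-integer quadratic programming [8], which gives up convexity. Ahmadi and Jungers [1] show that stable switched linear systems can require arbitrarily complicated Lyapunov functions. In our two-branch examples the Euclidean norm suffices, and the whole difficulty lies in certifying it.

*2) Mixed-Integer Optimization:* A union of $N$ polytopes can be modeled with $\lceil\log_2N\rceil$ binary variables; see [17]. The lower bounds of [12] concern the integer variables needed to represent a set, and those of [7] concern representations of limited size. The sets considered here have small representations, so those bounds do not apply. Approximating nonconvex quadratics with $O(n\log(1/\varepsilon))$ binary variables is an established technique [4], in which the resulting problem goes to a mixed-integer solver. Convexity in the continuous variables is a standing assumption in quadratic convex reformulation [6], and Lemma 1 below rests on the same observation.

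*3) Coin Weighing:* Our counting arguments are of the kind used in [9], and in Goemans' bound on geometrically decreasing subset sums [14]. Our shortest encoding adapts Lindström's Möbius function method [10]. Linear forms in $m$ bits with dynamic range $2^{\Theta(m\log m)}$ are studied in [2].

We know of no earlier lower bound on the binary variables needed for a semidefinite Lyapunov certificate that holds over all models of a program. The contributions are as follows.

1. *Certificates* (Section II). We define a class of relaxations that contains the LMI of [15] and its strengthening by Lovász–Schrijver multipliers.
2. *General bounds* (Section III). We give two constructions of MILMs and an impossibility theorem for switched programs. For the strengthened LMI and a fixed, strictly decreasing quadratic form, we find the exact order of the number of binary variables.
3. *Case studies* (Section IV). For a lightly damped two-branch loop, we find the exact order for overflow with the original LMI, and for termination with the strengthened LMI. Both results assume a mild bound on the dimension. We also give a table with $N$ entries whose exact bound the original LMI cannot prove with fewer than $N-3$ binary variables.

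## II. Models and Certificates

Program variables are real, as in the abstractions of [15]. Logarithms have base 2, $|\cdot|$ is the Euclidean norm, and $|x|_P^2=x^TPx$.

### A. Mixed-Integer Linear Models

A MILM has variables $\xi=(x,w,v)\in\mathbb R^{n+n_w+m}$ and matrices $F,H$. Define
$$\mathcal A=\{\xi\mid H[\xi;1]=0\},\qquad \Xi=\mathcal A\cap\big([-1,1]^{n+n_w}\times\{-1,1\}^m\big),\qquad z(\xi)=(x,F[\xi;1]).$$

**Definition 1:** Let $G$ be the set of transitions $(x,y)$ of a program from its non-terminal states. A MILM *models* $G$ if $G\subseteq z(\Xi)$. It is *exact* if $G=z(\Xi)$.

We use the same terms for a set $G\subseteq\mathbb R^k$ and an arbitrary affine output map $z$. Throughout, $m$ is the number of binary variables. The lower bounds hold for all models, including over-approximations. The constructions give exact models.

### B. Certificates

A function $V$ is a $(\theta,\mu)$-Lyapunov invariant, with $\theta,\mu\ge0$, if
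$$q(x,y)=\theta V(x)-V(y)-\mu\tag{1}$$
is nonnegative on $G$. Here $V$ is always a polynomial of degree at most two in the program variables.

**Definition 2:** A *certificate* for a quadratic polynomial $q$ over a MILM is an identity
$$q(z(\xi))=|\varphi(\xi)|^2+g(\xi),\qquad\forall\xi\in\mathcal A,\tag{2}$$
where $\varphi$ is a vector-valued affine map and $g$ has one of the following forms.

1. *Diagonal:* $g=\sum_i d_i(1-\xi_i^2)$, where $d_i\ge0$ whenever $\xi_i$ is continuous.
2. *Product:* $g$ is a diagonal term plus a nonnegative combination of the products $(1\pm v_j)(1\pm\xi_i)$.
3. *Partially concave:* $g$ is any quadratic polynomial that is nonnegative on $\Xi$ and concave in $(x,w)$ for fixed $v$.

We say that $V$ is *certified* when (1) has a certificate.

**Remarks**

– A diagonal certificate for (1) is equivalent to the LMI of [15, Lemma 1]. Indeed, when $\mathcal A$ is nonempty, the quadratics that vanish on it are exactly those with matrix $YH+H^TY^T$.

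– Each class contains the preceding one. The product multipliers are those of Lovász and Schrijver [11].

– The third class allows every valid quadratic inequality with no product of two continuous variables. It therefore includes all such inequalities obtained at any level of the hierarchies of [11], [16].

## III. Bounds on the Number of Binary Variables

### A. Necessary Conditions

Let $Q$ be the homogeneous quadratic part of $q$, and let $\varphi_0,z_0$ be the linear parts of $\varphi,z$. Let $\mathcal K$ be the space of directions parallel to $\mathcal A$ whose $v$-component is zero.

**Lemma 1:** A partially concave certificate satisfies
$$|\varphi(\xi)|^2\le q(z(\xi))\quad\forall\xi\in\Xi,\qquad\qquad Q(z_0\zeta)\le|\varphi_0\zeta|^2\quad\forall\zeta\in\mathcal K.\tag{3}$$

*Proof:* The first inequality holds because $g\ge0$ on $\Xi$. For the second, compare the second derivatives of the two sides of (2) along $\zeta$. ∎

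Thus an affine dependence among the binary labels of some transitions constrains the transitions themselves. Short labels force many such dependences.

**Proposition 1: Packing Bound.** Let $0<\varepsilon\le2^{-10}$, $M=\log(1/\varepsilon)$, $\rho\in\mathbb R$, and let $E\ge1$ be an integer. Suppose that $q$ has a partially concave certificate over a model of $G$, and that
$$Q(x,y)=\theta|x|_P^2-|y|_P^2,\qquad P\succ0,\qquad\theta\ge1-2\varepsilon.$$
Suppose that for each $t\in\{1,\varepsilon,\dots,\varepsilon^{E-1}\}$ there is a $|\cdot|_P$-ball of radius $t/4$ whose points satisfy, for both signs,
$$(x,\pm\rho x)\in G,\qquad q(x,\pm\rho x)\le4\varepsilon t^2.$$
Then
$$m\ \ge\ \frac{nE(M-9)}{2\log(2E+1)}.\tag{4}$$

This and all later results of the main text are proved in Appendix II.

### B. Construction of Models

The first construction recovers the strength of edge-by-edge analysis with the original LMI, up to an additive error. Let $\|q\|$ be the largest absolute value of a coefficient of $q$.

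**Theorem 1: Merging of Edges.** Let $G_1,\dots,G_N\subset\mathbb R^k$ be nonempty, each with an exact MILM that has $\nu\ge1$ continuous variables and no binary variables. For every integer $b\ge1$, their union has an exact MILM with $N(2\nu b+1)$ binary and $O((N\nu b)^2)$ continuous variables, with the following property. Whenever $q$ has a diagonal certificate over each of the $N$ given models, $q+C2^{-b}\|q\|$ has a diagonal certificate over the merged model. The constant $C$ depends only on $N,\nu,k$ and a bound on the coefficients of the given output maps.

The second construction uses product multipliers. It is shorter when the inequality holds with a relative margin over a wide range of scales.

**Theorem 2: Certificates at Relative Precision.** Let $G\subseteq[-1,1]^k$ have an exact MILM with $m_0$ binary variables, and let $0<\varepsilon,\tau\le1/2$. Suppose that $|Q(z)|\le|z|^2$ on $\mathbb R^k$ and
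$$q(z)\ge\varepsilon(|z|^2+\tau^2),\qquad\forall z\in G.$$
Put $M=\log(1/\varepsilon)$ and $L=\log(\sqrt k/(\varepsilon\tau))$. Then $q$ has a product certificate over an exact MILM of $G$ with
$$m\le m_0+O\!\left(\frac{kL}{\log(2+L/M)}\right).$$

The model in Theorem 2 contains a redundant linear inequality that depends on $q$. The theorem serves to show that the lower bounds are sharp, and it does not provide a search algorithm.

### C. Switched Programs

**Theorem 3: The Cost of Switching.** Let $K_1,\dots,K_N\subseteq\mathbb R^n$ be polyhedral cones with nonempty interiors, let $A_1,\dots,A_N$ be matrices that are not all equal, and let
$$G=\{(x,A_ix)\mid x\in K_i\cap[-1,1]^n,\ 1\le i\le N\}.$$

(i) No function $V(x)=|x|_P^2$ with $P\succ0$ has a partially concave certificate over any model of $G$, for any $(\theta,\mu)$.

(ii) Fix $P\succ0$ and $\theta\in(0,1)$ such that $|A_ix|_P^2<\theta|x|_P^2$ for all $i$ and all nonzero $x\in K_i$. Let $\mu=0$. As $r\to0$, the least $m$ for which some model certifies $V(x)=|x|_P^2-r^2$ is
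$$\Theta\!\left(\frac{\log(1/r)}{\log\log(1/r)}\right),$$
both for product and for partially concave certificates. The constants depend on $G,P,\theta$.

(iii) The lower bound in (ii) also holds for diagonal certificates. If in addition $A_i^TPA_i\preceq\theta P$ for all $i$, then $O(\log(1/r))$ binary variables suffice for a diagonal certificate.

**Remarks**

– The lower bounds use only transitions in an arbitrarily small neighborhood of the origin. Part (i) already applies to the scalar assignment $x\leftarrow|x|/100$.

– By (ii), the smallest radius that product multipliers can certify with $m$ binary variables is $2^{-\Theta(m\log m)}$. Fixed-point expansion of the variables, which has resolution $2^{-\Theta(m)}$, does not reach this scale.

## IV. Case Studies

### A. Termination of a Two-Branch Loop

```
/* x is any point of [-1,1]^n */
while (max_i |x[i]| >= tau)
    { if (input()) x = rho*x; else x = -rho*x; }
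```
<p align="center">Program 1: A damped loop with a conditional sign change.</p>

Let $0<\rho<1$, $\varepsilon=1-\rho^2$, and $S=\{x\mid\tau\le\|x\|_\infty\le1\}$. The transitions form $4n$ polytopes, so $\lceil\log4n\rceil$ binary variables model them exactly. On each polytope separately, the LMI of [15] certifies $V=|x|^2-n$ with $(\theta,\mu)=(1,\varepsilon\tau^2)$.

The termination criterion of [15, Prop. 4] requires $V\le-\eta\le0$ on the initial states, $\max(\mu,\eta)>0$, and $\mu+(\theta-1)\sup|V|>0$. The supremum is taken over the non-terminal states. For Program 1, in each of the cases $\theta<1$, $\theta=1$ and $\theta>1$, these conditions imply
$$\theta V(x)-\mu<V(x),\qquad\forall x\in S.\tag{5}$$
A *termination certificate* is a triple $(V,\theta,\mu)$ satisfying (5), together with a certificate for (1).

**Theorem 4: Termination.** Let $0<\varepsilon\le2^{-10}$ and $0<\tau\le1/2$. Put
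$$M=\log\frac1\varepsilon,\qquad L=\log\frac1{\varepsilon\tau},\qquad\Phi=\frac{nL}{\log(2+L/M)}.$$

(i) Every model of Program 1 with a partially concave termination certificate has $m=\Omega(\Phi)$.

(ii) If $n\le1/(\varepsilon\tau)$, some exact model with $m=O(\Phi)$ has a product termination certificate.

(iii) If $n\le1/(\varepsilon\tau)$, some exact model with $m=O(nL)$ and $O(nL^2)$ continuous variables has a diagonal termination certificate.

All constants are absolute. The certificates in (ii) and (iii) meet the criterion of [15].

### B. Overflow

Program 2 is the same loop with the guard removed and $0<\rho\le1$. Its transitions are $(x,\pm\rho x)$ for $x\in[-1,1]^n$, and one binary variable models them exactly. It starts at a point $x_0$ with $0<|x_0|\le1/4$, and the overflow limit is $1/2$. The state norm never grows, and $x_0$ may be arbitrarily small.

An *overflow certificate* is a triple $(V,\theta,\mu)$ with $V(x_0)\le0$, together with certificates for (1) and for
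$$V(x)+1-4|y|^2.\tag{6}$$
With diagonal certificates, this is the test of [15, Theorem 2] for $\alpha=I/2$.

**Theorem 5: Overflow.** Let $\varepsilon=1-\rho^2$.

(i) If $\varepsilon=0$, no model of Program 2 has a partially concave overflow certificate.

(ii) If $0<\varepsilon\le2^{-10}$, every model with such a certificate has $m\ge n(\log(1/\varepsilon)-9)/4$.

(iii) If $0<\varepsilon\le2^{-10}$, some exact model with $m=O(n\log(n/\varepsilon))$ has a diagonal overflow certificate.

In particular, for $0<\varepsilon\le\min(2^{-10},1/n)$ the test of [15] needs $\Theta(n\log(1/\varepsilon))$ binary variables.

### C. Table Lookup

The encoding of arrays in [15, Appendix I-C] uses one binary variable per entry, and this growth is noted there as a drawback. Logarithmically many variables suffice to model a lookup. They need not suffice for the LMI to prove the exact bound.

**Proposition 2: Linear Growth for Tables.** Consider the program on $[-1,1]^2$ that reads $j\in\{1,\dots,N\}$ and assigns $x\leftarrow(\cos j,\sin j)$. Suppose that the test of [15, Theorem 2] with $\alpha=I$ succeeds over some model. That is, $V(x_0)\le0$ at the initial state, and both (1) and $V(x)+1-|y|^2$ have diagonal certificates. Then $m\ge N-3$. The test succeeds over an exact model with $m=N$.

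## V. Concluding Remarks

We have shown that a conditional statement can be cheap to model and still expensive, or impossible, to certify with a partially concave relaxation. The obstruction is absent from edge-by-edge analysis. For an explicit list of branches it also disappears when products of bounds on two *continuous* variables are admitted as multipliers, as shown after the proof of Theorem 1. Our lower bounds do not cover those multipliers, higher-degree sum-of-squares certificates, or invariants that depend on added state variables.

One gap remains for diagonal certificates. The upper and lower bounds differ by a factor $\log\log(1/r)$ in Theorem 3, and by $\log(2+L/M)$ in Theorem 4. The second factor is bounded when $\tau\ge\varepsilon^{O(1)}$. We do not know the correct order in general.

## Appendix I

### A. Adding Continuous Variables

Let $\mathcal D\subseteq\mathcal P$ be the convex cones of functions on $\mathcal A$ that have diagonal and product certificates, respectively. Adding variables or equations preserves existing certificates. A *bit* is a function $u=(1+v_j)/2$, and it satisfies $\pm u(1-u)\in\mathcal D$.

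To *name* an affine function $a$ is to add a continuous variable equal to $2a-1$. This imposes $0\le a\le1$, and it changes nothing else if those bounds already hold on $\Xi$. If $a$ and $a'$ are named, then
$$a(1-a),\quad a,\quad1-a,\quad1-a^2,\quad1\pm aa'\ \in\ \mathcal D.\tag{7}$$
The first is a diagonal term. The others follow from $a=a^2+a(1-a)$, the same identity for $1-a$, and
$$1-a^2=(1-a)+a(1-a),\qquad2(1\pm aa')=(a\pm a')^2+(1-a^2)+(1-a'^2).$$
Moreover, $ua$ and $(1-u)a$ belong to $\mathcal P$ for every bit $u$. After scaling, any linear inequality can be imposed by naming, and its slack then belongs to $\mathcal D$.

Now label finitely many polytopes by distinct vectors $v\in\{-1,1\}^m$, and take the convex hull of the labeled polytopes. Its points with binary $v$ are exactly the labeled polytopes, because each label is a vertex of the cube. Such a union is therefore modeled exactly with no further binary variables.

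### B. Products of Bits

**Lemma 2:** Let $g$ be the sum of an affine function of $\xi$ and a quadratic polynomial in the bits. If $g\ge0$ on $\Xi$, then adding continuous variables puts $g$ in $\mathcal P$ without changing $z(\Xi)$.

*Proof:* For each pair of bits $u,u'$, add a continuous variable $\pi$ and name $\pi$, $u-\pi$, $u'-\pi$ and $1-u-u'+\pi$. These are the inequalities of [13], and they force $\pi=uu'$. The identities
$$uu'-\pi=u(u'-\pi)+(1-u)(u-\pi)-u(1-u),$$
$$\pi-uu'=u(1-u-u'+\pi)+(1-u)\pi-u(1-u)$$
show that $\pm(uu'-\pi)\in\mathcal P$. Replace each product of bits in $g$ by its variable $\pi$. The result is an affine function $a$ with $g-a\in\mathcal P$ and $a=g\ge0$ on $\Xi$. Naming a small positive multiple of $a$ gives $g\in\mathcal P$. ∎

### C. A Floating-Point Code with Linear Decoding

**Lemma 3:** For integers $E\ge2$ and $W\ge1$, there is a linear map from $O(E(1+W/\log E))$ bits to $\mathbb Z^E$ with the following property. Its image contains every vector with at most one nonzero entry, of absolute value at most $2^W$.

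*Proof:* Let $h$ be the least integer with $\binom{3h}h\ge E$. Then $h\ge(\log E)/3$ and $\binom{3h}h\le7E$. Take a bit $u_\beta$ for each $\beta\subseteq\{1,\dots,3h\}$ of size at most $h$. Since $\binom{3h}{j-1}\le\frac12\binom{3h}j$ for $j\le h$, there are at most $14E$ bits. Index the coordinates by $E$ distinct sets $\alpha$ of size $h$, and put
$$c_\alpha=\sum_{\beta\subseteq\alpha}(-1)^{|\beta|}u_\beta.$$

Fix $\alpha$ and an integer $d$ with $|d|\le2^{h-1}$. Choose a 0–1 function $f$ on the subsets of $\alpha$ with $\sum_\beta(-1)^{|\beta|}f(\beta)=d$, and set $u_\beta=f(\beta\cap\alpha)$. Then $c_\alpha=d$. For any other index $\gamma$, toggling an element of $\gamma\setminus\alpha$ cancels the terms of $c_\gamma$ in pairs, so $c_\gamma=0$.

Finally, $J$ digits in $[-2^{h-1},2^{h-1}]$ represent in base $2^h$ every integer of absolute value at most $2^{hJ-1}$. Combine $J=\lceil(W+1)/h\rceil$ copies of the map with weights $1,2^h,2^{2h},\dots$. ∎

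**Lemma 4:** Let $0<\eta,\sigma\le1/2$, $M_0=\log(1/\eta)$ and $L_0=\log(1/(\eta\sigma))$. The interval $[-1,1]$ has an exact MILM with output $t$ and $O(L_0/\log(2+L_0/M_0))$ bits, and there are linear functions $\hat t,\Lambda$ of the bits, such that
$$\Lambda-(t-\hat t)^2\in\mathcal D,\qquad\Lambda\le\eta^2(t^2+\sigma^2)\ \text{ on }\Xi.$$

*Proof:* Put $W=\lceil\max(M_0,\log L_0)\rceil$, $B=2^W$ and $E=1+\lceil\log(1/\sigma)/W\rceil$. Then
$$B^{-1}\le\eta,\qquad B^{-(E-1)}\le\sigma,\qquad2\le E\le L_0+1\le B^2.$$
Call $e\in\{0,\dots,E-1\}$ an *exponent* of $t$ if $|t|\le B^{-e}$, and either $|t|\ge B^{-e-1}$ or $e=E-1$. Every $t\in[-1,1]$ has an exponent, and every exponent satisfies $B^{-2e}\le B^2(t^2+\sigma^2)$. Write $t=B^{-e-3}(d+\delta)$, with $d$ an integer, $|d|\le B^3$ and $\delta\in[0,1]$.

Record $e$ by bits $\lambda_0,\dots,\lambda_{E-1}$, of which only $\lambda_e$ equals one. Use Lemma 3 to encode the vector $(d_j)$ with $d_e=d$ and all other entries zero. Use continuous variables $\delta_j$ with $\delta_e=\delta$ and all others zero. Each admissible pair $(e,d)$ gives a segment with its own label, so Appendix I-A provides an exact model. Define
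$$\hat t=\sum_jB^{-j-3}d_j,\qquad a_j=B^{-j-3}\delta_j,\qquad\Lambda=E\sum_jB^{-2j-6}\lambda_j.$$
Include the equation $t-\hat t=\sum_ja_j$, and name $\delta_j$ and $\lambda_j-\delta_j$. Then
$$\Lambda-(t-\hat t)^2=\sum_{i<j}(a_i-a_j)^2+E\sum_jB^{-2j-6}\big[(\lambda_j-\delta_j)+\delta_j(1-\delta_j)\big]\in\mathcal D.$$
On $\Xi$ we have $\Lambda\le EB^{-4}(t^2+\sigma^2)\le\eta^2(t^2+\sigma^2)$.

Since $\log E\le2W$, the number of bits is $O(EW/\log E)$. Here $EW\le L_0+2W=O(L_0)$. Also $E\ge\max(2,L_0/W)$ and $L_0/W\ge\frac14\sqrt{L_0/M_0}$, so $\log E=\Omega(\log(2+L_0/M_0))$. ∎

## Appendix II

*Proof of Proposition 1:* For $0\le k<E$, let $t_k=\varepsilon^k$. In the corresponding ball, choose a maximal set $\mathcal N_k$ with pairwise $|\cdot|_P$-distances at least $5\sqrt\varepsilon\,t_k$. Balls of that radius about its points cover the given ball. Comparing volumes gives
$$\#\mathcal N_k\ge(20\sqrt\varepsilon)^{-n}\ge2^{n(M-9)/2}.$$
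For each chosen point $x$, fix $\xi^\pm(x)\in\Xi$ with output $(x,\pm\rho x)$. Assign to a tuple $(x_k)\in\prod_k\mathcal N_k$ the $v$-component of $\sum_k(\xi^+(x_k)+\xi^-(x_k))$. This assignment takes at most $(2E+1)^m$ values, so (4) follows if it is injective.

Suppose that tuples $(x_l)$ and $(x_l')$ have the same value and first differ at index $k$. Then
$$\zeta=\sum_{l\ge k}\big[\xi^+(x_l)+\xi^-(x_l)-\xi^+(x_l')-\xi^-(x_l')\big]$$
belongs to $\mathcal K$, and $z_0\zeta=(2h,0)$ with $h=\sum_{l\ge k}(x_l-x_l')$. We have
$$|h|_P\ge5\sqrt\varepsilon\,t_k-\tfrac12\sum_{l>k}t_l\ge4.9\sqrt\varepsilon\,t_k.$$
Hence $\sqrt{Q(z_0\zeta)}=2\sqrt\theta\,|h|_P\ge9\sqrt\varepsilon\,t_k$.

The coefficients defining $\zeta$ sum to zero, so $\varphi_0\zeta$ is the same signed sum of values of $\varphi$. The first inequality in (3) gives
$$|\varphi_0\zeta|\le\sum_{l\ge k}4\cdot2\sqrt\varepsilon\,t_l<9\sqrt\varepsilon\,t_k.$$
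This contradicts the second inequality in (3). ∎

*Proof of Theorem 1:* Rescale the variables of the $i$-th model to $\omega_i\in[0,1]^\nu$. We start from Balas' formulation [3]. Take bits $\lambda_i$ with $\sum_i\lambda_i=1$. Multiply the constant terms in the equations and in the output map of model $i$ by $\lambda_i$, and let $z=\sum_iz_i(\omega_i,\lambda_i)$ be the sum of the resulting outputs.

For each coordinate $\omega$ of $\omega_i$, add bits $u_l,\bar u_l$ for $1\le l\le b$ and a continuous variable $\delta$, with
$$u_l+\bar u_l=\lambda_i,\qquad0\le\delta\le\lambda_i,\qquad\omega=\hat\omega+2^{-b}\delta,\qquad\hat\omega=\sum_l2^{-l}u_l.$$
Then $\omega$ ranges over $[0,\lambda_i]$, so the model is exact. Name all the functions $\lambda_i,\omega,\hat\omega,\delta,\lambda_i-\omega$. Also name $u+u'$ whenever $u$ and $u'$ are digit bits, barred or not, of different edges. The variable counts are as stated.

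*Cross terms.* For such $u,u'$,
$$-2uu'=(u+u')(1-u-u')-u(1-u)-u'(1-u')\in\mathcal D.\tag{8}$$
Choose any complementary pair $(u^{(j)},\bar u^{(j)})$ of digit bits on each edge $j$. On $\mathcal A$,
$$\sum_{j\ne i}(u^{(i)}+\bar u^{(i)})(u^{(j)}+\bar u^{(j)})=\lambda_i(1-\lambda_i)\in\mathcal D.$$
Expand the left side, and use (8) to subtract all products but one. This shows that $uu'\in\mathcal D$ as well.

Let $f$ be $\lambda_i$ or a coordinate of $\omega_i$. Write $f=\hat f+2^{-b}\delta$, where $\hat f$ is a linear combination of digit bits of edge $i$, and $\delta=0$ if $f=\lambda_i$. Do the same for a function $f'$ of another edge. We have just shown that $\pm\hat f\hat f'\in\mathcal D$. Since $ff'=\hat f\hat f'+2^{-b}(\delta f'+\hat f\delta')$, (7) gives
$$2^{1-b}\pm ff'\in\mathcal D.\tag{9}$$

*Terms within an edge.* Let $\tilde q$ be the symmetric bilinear form with $q(z)=\tilde q((z,1),(z,1))$. Put $Z_i=(z_i(\omega_i,\lambda_i),\lambda_i)$, so that $q=\sum_{i,j}\tilde q(Z_i,Z_j)$. Homogenizing the $i$-th certificate expresses $\tilde q(Z_i,Z_i)$ as a sum of squares plus a nonnegative combination of the terms $\omega(\lambda_i-\omega)$. These terms belong to $\mathcal D$, because
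$$2\omega(\lambda_i-\omega)=\omega(1-\omega)+(\lambda_i-\omega)(1-\lambda_i+\omega)-\lambda_i(1-\lambda_i).$$
The terms with $i\ne j$ form a linear combination of products $ff'$ whose absolute coefficients sum to at most $C\|q\|/2$, for a constant $C$ as in the statement. Now apply (9). ∎

**Remark:** Suppose that products of any two named functions are admitted as multipliers. Omit the digits, and use the pairs $(\omega,\lambda_i-\omega)$ in place of $(u,\bar u)$. The cross products now lie in the enlarged cone, and they sum to $\lambda_i(1-\lambda_i)$, so their negatives lie in it too. Merging is then lossless with $N$ binary variables.

*Proof of Theorem 2:* Attach the model of Lemma 4 to each coordinate of $z$, with $\eta=\varepsilon/10$ and $\sigma=\tau/\sqrt k$. This adds the stated number of bits. It gives linear functions $\hat z$ and $\Lambda$ of the bits such that, with $R=|z|^2+\tau^2$,
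$$\Lambda-|z-\hat z|^2\in\mathcal D,\qquad|z-\hat z|^2\le\Lambda\le\eta^2R\ \text{ on }\Xi.$$
For all real vectors $z,\hat z$, the bound on $Q$ implies
$$|Q(z)-Q(\hat z)|\le2|\hat z||z-\hat z|+|z-\hat z|^2\le\eta|\hat z|^2+\tfrac2\eta|z-\hat z|^2.\tag{10}$$
Define
$$g=q(z)-Q(z)+Q(\hat z)-\eta|\hat z|^2-\tfrac2\eta\Lambda.$$
By (10), $q-g$ is a positive semidefinite form in $(z,\hat z)$ plus $\frac2\eta(\Lambda-|z-\hat z|^2)$. Hence $q-g\in\mathcal D$.

On $\Xi$ we have $|\hat z|^2\le2|z|^2+2\Lambda\le3R$, so
$$q-g\le2\eta|\hat z|^2+\tfrac4\eta\Lambda\le10\eta R\le q.$$
Thus $g\ge0$ on $\Xi$. Since $q-Q$ is affine, Lemma 2 applies to $g$, and then $q\in\mathcal P$. ∎

*Proof of Theorem 3:* In (i), the transition $(0,0)$ forces $\mu=0$, and we may assume that $Q\ge0$ on $G$. For both lower bounds, therefore,
$$q=Q+\sigma^2,\qquad Q(x,y)=\theta|x|_P^2-|y|_P^2,$$
where $\sigma=0$ in (i) and $\sigma=r\sqrt{1-\theta}$ in (ii).

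Say $A_1\ne A_2$. Since the cones have interior points, the span of $G$ contains $(0,(A_1-A_2)x)$ for every $x$. We can thus fix $z_1,\dots,z_J\in G$ and real numbers $a_j$ with
$$Q\Big(\sum_ja_jz_j\Big)=-1.$$
All constants below depend only on these data and on $Q$, and not on the model.

Suppose that a partially concave certificate exists. On directions parallel to $\mathcal A$, define a seminorm that vanishes on $\mathcal K$ by
$$D(\zeta)=\inf_{\zeta'\in\mathcal K}\big(|\varphi_0(\zeta-\zeta')|+|z_0(\zeta-\zeta')|\big).$$
Choose $\xi^\circ\in\Xi$ with output $0$. For $t\in(0,1]$, choose $\xi^j(t)\in\Xi$ with output $tz_j$, and put $\zeta_j(t)=\xi^j(t)-\xi^\circ$. By (3),
$$|\varphi_0\zeta_j(t)|\le t\sqrt{Q(z_j)}+2\sigma.\tag{11}$$
Hence $D(\zeta_j(t))\le Ct$ whenever $\sigma\le t$, for a constant $C\ge1$.

We claim that, for a sufficiently small constant $\kappa\in(0,1]$,
$$\sigma\le\kappa t\quad\Longrightarrow\quad\max_jD(\zeta_j(t))\ge\kappa t.\tag{12}$$
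Otherwise, by (11), there are $\zeta_j'\in\mathcal K$ with
$$|z_0\zeta_j'-z_j|\le\kappa,\qquad|\varphi_0\zeta_j'|\le\sqrt{Q(z_j)}+3\kappa.$$
The form $T(\zeta)=|\varphi_0\zeta|^2-Q(z_0\zeta)$ is positive semidefinite on $\mathcal K$ by (3), and these estimates give $T(\zeta_j')=O(\kappa)$. The triangle inequality for $\sqrt T$ gives $T(\sum_ja_j\zeta_j')=O(\kappa)$. On the other hand,
$$T\Big(\sum_ja_j\zeta_j'\Big)\ge-Q\Big(\sum_ja_jz_0\zeta_j'\Big)\ge1-O(\kappa).$$
This is a contradiction for small $\kappa$, which proves (12).

Let $t_k=(\kappa/(3C))^k$, and let $E$ satisfy $\sigma\le\kappa t_{E-1}$. For $0\le k<E$, choose $\zeta^{(k)}$ among the $\zeta_j(t_k)$ with $\kappa t_k\le D(\zeta^{(k)})\le Ct_k$. Then
$$\sum_{l>k}D(\zeta^{(l)})\le\kappa t_k/2<D(\zeta^{(k)}).$$
So no nontrivial combination of the $\zeta^{(k)}$ with coefficients in $\{0,\pm1\}$ lies in $\mathcal K$. Their $2^E$ subset sums therefore have distinct $v$-components. Each coordinate of such a component takes at most $E+1$ values, and consequently
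$$2^E\le(E+1)^m.$$
If $\sigma=0$, this holds for every $E$, which is impossible. This proves (i). If $\sigma>0$, we may take $E=\Theta(\log(1/r))$, which gives the lower bounds in (ii) and (iii).

For the upper bound in (ii), strict decrease and compactness give $Q(z)\ge c|z|^2$ on $G$ for some $c>0$. After rescaling $z$ and $q$ by constants, Theorem 2 applies with constant $\varepsilon$ and with $\tau$ proportional to $r$.

For the upper bound in (iii), $Q(x,A_ix)$ is a sum of squares on every edge. Apply Theorem 1 to $Q$, with $b=O(\log(1/r))$ chosen so that the error is at most $\sigma^2$. ∎

*Proof of Theorem 4:* (i) Let $p(x)=x^TPx$ be the quadratic part of $V$, and let $\beta=(\theta-1)V(0)-\mu$. Then
$$q(x,\pm\rho x)+q(-x,\mp\rho x)=2\big[(\theta-\rho^2)p(x)+\beta\big].\tag{13}$$
Both terms on the left are nonnegative on $S$. Averaging (5) over $x$ and $-x$ as well, we obtain
$$\rho^2p(x)\le\theta p(x)+\beta<p(x),\qquad\forall x\in S.\tag{14}$$
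It follows that $P\succ0$ and that $q(x,\pm\rho x)\le2\varepsilon p(x)$ on $S$.

Take $x$ with $\|x\|_\infty=1$. Use the left inequality of (14) at $x$ and the right inequality at $\tau x$. Subtracting gives $\theta(1-\tau^2)>\rho^2-\tau^2$, so $\theta\ge1-2\varepsilon$.

Multiply $V$, $\mu$ and the certificate by a positive constant so that $\max\{\|x\|_\infty\mid|x|_P\le1\}=1$. Let $x^*$ attain this maximum. For $2\tau\le t\le1$, consider the $|\cdot|_P$-ball of radius $t/4$ about $\frac34tx^*$. Its points satisfy $t/2\le\|x\|_\infty\le|x|_P\le t$. They therefore lie in $S$ and satisfy $q(x,\pm\rho x)\le2\varepsilon t^2$.

Proposition 1 now applies with $E=\lfloor(L-1)/M\rfloor\ge1$. Since $L/(3M)\le E\le L/M$ and $M-9\ge M/10$, (4) gives $m=\Omega(\Phi)$.

For (ii) and (iii), take $V=|x|^2-n$, $\theta=1$ and $\mu=\varepsilon\tau^2/2$. These satisfy the criterion of [15].

(ii) On $G$ we have $q\ge\frac\varepsilon2|x|^2\ge\frac\varepsilon6(|z|^2+\tau^2)$. Apply Theorem 2 with $k=2n$, $m_0=\lceil\log4n\rceil$, and $\varepsilon/6$ in place of $\varepsilon$. Since $\log n\le L$, this gives $m=O(\Phi)$.

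(iii) For each coordinate, consider the points $(x_i,y_i,s_i,\gamma_i)$ with $s_i=\pm1$ and $y_i=s_i\rho x_i$, where either $\gamma_i=0$ and $|x_i|\le1$, or $\gamma_i=1$ and $\tau\le|x_i|\le1$. They form six segments, and $x_i^2-y_i^2-\varepsilon\tau^2\gamma_i$ is nonnegative on each.

By losslessness of the $\mathcal S$-Procedure with one constraint, a quadratic that is nonnegative for $w\in[-1,1]$ is a sum of squares plus $d(1-w^2)$ with $d\ge0$. Theorem 1 therefore gives a model with $O(b)$ binary and $O(b^2)$ continuous variables in which
$$x_i^2-y_i^2-\varepsilon\tau^2\gamma_i+C2^{-b}\in\mathcal D,$$
where $C$ is absolute.

Join the $n$ models by the constraints $s_1=\dots=s_n$ and $\sum_i\gamma_i\ge1$. The result is an exact model of Program 1. Summing the certificates and adding $\varepsilon\tau^2(\sum_i\gamma_i-1)\in\mathcal D$ gives
$$|x|^2-|y|^2-\varepsilon\tau^2+Cn2^{-b}\in\mathcal D.$$
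A value $b=O(L)$ makes the last term at most $\mu$, and then $q\in\mathcal D$. ∎

*Proof of Theorem 5:* Suppose that a certificate exists, with $0\le\varepsilon\le2^{-10}$. Define $p$ and $\beta$ as above, and let $c=V(0)$. Averaging (6) over $x$ and $-x$ gives
$$p(x)+c\ge4\rho^2|x|^2-1,\qquad\forall x\in[-1,1]^n.$$
Thus $c\ge-1$, and $p+c\ge2$ on the boundary of the cube.

Next, $V(\pm\rho x_0)\le\theta V(x_0)-\mu\le0$, so $\rho^2p(x_0)+c\le0$. Comparison with the boundary point $x_0/\|x_0\|_\infty$ shows that $p(x_0)>0$, and hence $c<0$. Consequently $p\ge2$ on the boundary, $P\succ0$, and the ellipsoid $\{p\le2\}$ lies in the cube.

Since $\beta=q(0,0)\ge0$ and $-1\le c<0$, we have $\theta\le1$ and $\beta\le1-\theta$. By (13), on the cube,
$$0\le q(x,\pm\rho x)\le2\big[\varepsilon p(x)+(1-\theta)(1-p(x))\big].$$
Taking $p(x)=2$ gives $1-\theta\le2\varepsilon$. It follows that $q(x,\pm\rho x)\le4\varepsilon$ whenever $p(x)\le1$.

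If $\varepsilon>0$, Proposition 1 with $E=1$ proves (ii). If $\varepsilon=0$, its hypotheses hold with every sufficiently small positive number in place of $\varepsilon$. No finite $m$ satisfies all the resulting bounds, which proves (i).

For (iii), use the construction in the proof of Theorem 4(iii) without the variables $\gamma_i$. The polynomial $\rho^2x_i^2-y_i^2$ vanishes on both segments. With $b=O(\log(n/\varepsilon))$ we obtain
$$\rho^2|x|^2-|y|^2+\varepsilon/8\in\mathcal D.$$
Take $V=4|x|^2-\frac12$, $\theta=\rho^2$ and $\mu=0$. Then $V(x_0)\le0$, and $q$ is four times the polynomial just displayed. Finally, (6) equals $q+4\varepsilon|x|^2+(1-\varepsilon)/2$, which also lies in $\mathcal D$. ∎

*Proof of Proposition 2:* Let $y_j=(\cos j,\sin j)$, and choose $\xi^j\in\Xi$ with output $(x_0,y_j)$. At these points $V(x)+1-|y|^2=V(x_0)\le0$, so every term of its diagonal certificate vanishes. Hence $\varphi(\xi^j)=0$. Also $\xi_i^j=\pm1$ for every $i$ in the set $I$ of continuous coordinates with $d_i>0$.

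Regard each coordinate as a vector in $\mathbb R^N$, indexed by $j$. Let $U_0$ be spanned by the all-ones vector and the $m$ binary coordinates. Let $U$ be spanned by $U_0$ and the coordinates in $I$. Let $U'$ be spanned by $U_0$, $(\cos j)_j$ and $(\sin j)_j$.

For $a\perp U_0$, the direction $\zeta=\sum_ja_j\xi^j$ lies in $\mathcal K$, has zero $x$-component, and satisfies $\varphi_0\zeta=0$. Comparing quadratic parts in (2) gives
$$\Big|\sum_ja_jy_j\Big|^2=\sum_{i\in I}d_i\zeta_i^2.$$
Thus $a\perp U$ if and only if $a\perp U'$, and so $U=U'$.

The space $U$ is spanned by integer vectors. If $U\ne\mathbb R^N$, some nonzero rational vector $a$ would satisfy $\sum_ja_j\cos j=0$. This is impossible, because $\cos j$ is an integer polynomial of degree $j$ in the transcendental number $\cos1$. Hence $N=\dim U'\le m+3$.

Conversely, take bits $\lambda_j$ with sum one, put $y=\sum_j\lambda_jy_j$, and name $\lambda_i+\lambda_j$ for all $i\ne j$. Identity (8) and $\sum_{j\ne i}\lambda_i\lambda_j=\lambda_i(1-\lambda_i)$ give $\pm\lambda_i\lambda_j\in\mathcal D$. Therefore
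$$1-|y|^2=\sum_{i\ne j}(1-y_i^Ty_j)\lambda_i\lambda_j\in\mathcal D,$$
and the test succeeds with $V=0$ and $\mu=0$. ∎
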